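\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\RRb}{\mathbb{R}}
\newcommand{\ZZb}{\mathbb{Z}}
\newcommand{\NNb}{\mathbb{N}}
\newcommand{\PPb}{\mathbb{P}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\nint}{\mathrm{int}\,}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ttAut}{\mathtt{Aut}}
\newcommand{\ttu}{\mathtt{u}}
\newcommand{\ttv}{\mathtt{v}}
\newcommand{\ttw}{\mathtt{w}}
\newcommand{\mat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
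\newcommand{\fin}{~\hfill$\lrcorner$}

\title{\LARGE\bf Path-complete dominance is undecidable\\ for planar switching linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
No algorithm decides whether a planar switching linear system with rational matrices is path-complete $1$-dominant.
This holds under arbitrary switching, for a fixed (large) number of modes of determinant one, of which only one depends on the input.
Equivalently, uniform hyperbolicity of finite subsets of $\SL_2(\mathbb{Q})$ is undecidable.
We deduce that path-complete $p$-dominance is undecidable in every dimension $n\geq2$ for every $1\leq p\leq n-1$, and that the number of cones needed to certify it has no computable bound.
When the switching language is part of the input, two explicit $2\times2$ modes suffice.
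\end{abstract}

\section{INTRODUCTION}
\label{sec-introduction}

Contracting cones certify that the long-term behavior of a system is low-dimensional \cite{bib-ForSep}.
For switching linear systems, Berger, Forni and Jungers \cite{bib-BFJ} attach a quadratic cone to each state of an automaton, and ask that every transition contract the cone at its source into the cone at its target.
The resulting property is \emph{path-complete $p$-dominance} (in short, path $p$-dominance).
Once the automaton and some scalar rates are chosen, it is tested by linear matrix inequalities (LMIs).

The purpose of \cite{bib-BFJ} is to decide dominance algorithmically, and one half of this task is settled.
By the converse theorems of \cite{bib-BJ19}, \cite{bib-BJ21}, a system with a dominated splitting has a certificate on \emph{some} automaton.
A search through larger and larger automatons thus recognizes every dominant system.
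What is missing is a rule for stopping the search, or a complete test for the absence of dominance.

The plane is the natural place to look for such a rule.
A planar quadratic cone is an interval of directions, and for modes of determinant one, $1$-dominance is the classical property of uniform hyperbolicity.
Avila, Bochi and Yoccoz \cite{bib-ABY} describe the uniformly hyperbolic \emph{pairs} of matrices completely.
For any number of matrices, they show that each connected component of the uniformly hyperbolic set is semialgebraic.
Dominance is also characterized by uniform gaps in the singular values \cite{bib-BocGou} or in the eigenvalues \cite{bib-KasPot} of the products of the modes, but these criteria involve infinitely many products.

In this paper, we prove that no stopping rule exists, even in the plane.
Path $1$-dominance is undecidable for $2\times2$ rational modes of determinant one under arbitrary switching (Theorem~\ref{thm-main}).
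It remains so when every periodic switching signal is known to have a dominant mode.
The same conclusion follows for all $n\geq2$ and $1\leq p\leq n-1$, that is, whenever there are both dominant and transient directions.

The classical undecidability proofs for matrix products \cite{bib-BloTsi}, \cite{bib-BloCan} store words in separate coordinates, and the plane has no room for this.
The recent proof that mortality is undecidable for $2\times2$ matrices \cite{bib-Quartz} detects errors by divisibility, to which cones are insensitive.
Our approach stores two counters in the \emph{relative position} of two Cantor sets of directions, one attracting and one repelling.
An identity between continued fractions shows that magnifying the two sets around a place where they nearly meet performs one step of a counter machine.
The sets are disjoint, and the system is dominant, exactly when the machine halts.

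Section~\ref{sec-planar} relates dominance to the growth of products and states the main theorem.
Section~\ref{sec-computing} simulates a counter machine with M\"obius maps.
In Section~\ref{sec-system}, the simulation is turned into a switching system and the theorem is proved.
Section~\ref{sec-consequences} collects the consequences, and Section~\ref{sec-conclusions} compares them with earlier work.

\section{PATH-DOMINANT SYSTEMS IN THE PLANE}
\label{sec-planar}

\subsection{Dominance and growth of products}

Consider the system
\begin{equation}
\label{eq-system}
x(t+1)=A_{\sigma(t)}\,x(t),\quad \sigma(t)\in\Sigma=\{1,\ldots,N\},
\end{equation}
with invertible \emph{modes} $A_1,\ldots,A_N\in\RRb^{n\times n}$.
The signal $\sigma(\cdot)$ ranges over a language $\calL\subseteq\Sigma^\ZZb$, and switching is \emph{arbitrary} if $\calL=\Sigma^\ZZb$.
For a finite word $w=\sigma_1\ldots\sigma_L$, let $\lvert w\rvert=L$ and $A_w=A_{\sigma_L}\cdots A_{\sigma_1}$.

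An \emph{automaton} $(Q,\Sigma,\delta)$ has a finite set of states $Q$ and transitions $\delta\subseteq Q\times\Sigma\times Q$.
It is \emph{path-complete} for $\calL$ if every signal in $\calL$ labels a bi-infinite path.

\begin{definition}[\cite{bib-BFJ}]\label{def-dominant}
Let $1\leq p\leq n-1$.
System \eqref{eq-system} is \emph{path $p$-dominant} if there are an automaton that is path-complete for $\calL$, symmetric matrices $P_q$, $q\in Q$, with $p$ negative and $n-p$ positive eigenvalues, and \emph{rates} $\gamma_d>0$ such that
\begin{equation}
\label{eq-LMI}
A_\sigma^\top P_{q_2}^{}A_\sigma^{}-\gamma_d^2\,P_{q_1}^{}\prec0
\end{equation}
for every $d=(q_1,\sigma,q_2)\in\delta$.\fin
\end{definition}

By \cite[Proposition~2]{bib-BFJ}, this is equivalent to the contraction of the cones $\{x:x^\top P_qx\leq0\}$ along the transitions.

An invertible matrix $\mat{a}{b}{c}{d}$ acts on the set of directions $\PPb=\RRb\cup\{\infty\}$ by the \emph{M\"obius map} $h(z)=(az+b)/(cz+d)$.
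We write compositions as products.
Let $\lVert h\rVert$ be the spectral norm of a matrix of $h$ with determinant $\pm1$.
This quantity is submultiplicative and $\lVert h^{-1}\rVert=\lVert h\rVert$.
A family of matrices or maps $h_w$, indexed by words or paths, \emph{grows exponentially} if $\lVert h_w\rVert\geq\kappa^{\lvert w\rvert}/K$ for some $\kappa>1$, some $K>0$ and all $w$.
Modes in $\SL_2(\RRb)$ are \emph{uniformly hyperbolic} if the family of all their products grows exponentially.

The next proposition is known in substance \cite{bib-BJ21}, \cite{bib-ABY}, \cite{bib-BocGou}.
We prove the form that we need.
Singular values are denoted by $s_1\geq\ldots\geq s_n$.

\begin{proposition}\label{pro-growth}
(a)~If \eqref{eq-system} is path $p$-dominant, then there are $\kappa>1$ and $K>0$ such that $s_p(A_w)/s_{p+1}(A_w)\geq\kappa^{\lvert w\rvert}/K$ for every finite word $w$ occurring in a signal of $\calL$.

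(b)~If $A_1,\ldots,A_N\in\SL_2(\RRb)$ are uniformly hyperbolic, then \eqref{eq-system} is path $1$-dominant under arbitrary switching, with all rates equal to $1$.\fin
\end{proposition}

\begin{proof}
[(a)]
The word $w=\sigma_1\ldots\sigma_L$ labels a path with transitions $d_t=(q_{t-1},\sigma_t,q_t)$.
Let $x_t=A_{\sigma_t}x_{t-1}/\gamma_{d_t}$ and $V_t=x_t^\top P_{q_t}x_t$.
By \eqref{eq-LMI}, there is $\theta>0$, independent of the path, such that $V_t\leq V_{t-1}-\theta\lvert V_{t-1}\rvert$.
If $x_0$ is in the negative eigenspace of $P_{q_0}$, then $V_L\leq(1+\theta)^LV_0$, so that $\lvert x_L\rvert^2\geq(1+\theta)^L\lvert x_0\rvert^2/K$ for a constant $K$.
If $x_L$ is in the positive eigenspace of $P_{q_L}$, then $V_L\leq V_0$ gives $\lvert x_L\rvert^2\leq K\lvert x_0\rvert^2$.
These two conditions define subspaces of initial states of dimension $p$ and $n-p$.
The min-max characterization of singular values concludes.

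[(b)]
By \cite[Proposition~2.1 and Theorem~2.2]{bib-ABY}, there is a nonempty finite family of disjoint closed intervals of $\PPb$, each different from $\PPb$ and from a point, such that every mode maps each of them into the interior of one of them.
Take the intervals as states and these inclusions as transitions.
Every finite word labels a path, so the automaton is path-complete by compactness.

In each state, choose a basis of determinant one in which the interval is $[0,\infty]$, and take the quadratic form $-x_1x_2$, as in \cite{bib-Woj}.
In these bases, a transition has matrix $\pm\mat{a}{b}{c}{d}$ with $a,b,c,d>0$ and $ad-bc=1$.
The form changes along it by $-(ac\,x_1^2+2bc\,x_1x_2+bd\,x_2^2)$.
This is negative definite, since $abcd-b^2c^2=bc>0$.
\end{proof}

Under arbitrary switching in $\SL_2(\RRb)$, path $1$-dominance and uniform hyperbolicity are thus the same property.
We will verify it with a version of Birkhoff's contraction argument \cite{bib-Bir}.

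\begin{lemma}\label{lem-contraction}
Let $D,D'\subseteq\RRb$ be compact intervals with $D'\subseteq\nint D$.
There are $\kappa>1$ and $K>0$ such that, for all M\"obius maps $h_1,\ldots,h_L$ sending $D$ into $D'$,
\begin{equation}
\label{eq-contraction}
\lVert h_L\cdots h_1\rVert^2\geq\frac1K\prod_{t=1}^L\max\big\{\kappa,\,\lVert h_t\rVert^2/K\big\}.
\end{equation}
\vskip-10pt\fin
\end{lemma}

\begin{proof}
A fixed conjugation changes the norms by bounded factors, so we may replace $D$ by $[0,\infty]$ and $D'$ by $[1/\rho,\rho]$ with $\rho>1$.
A map $h$ sending $D$ into $D'$ then has a matrix $\mat{a}{b}{c}{d}$ with positive entries, determinant $\pm1$, and $a/c,\,b/d\in D'$.
For $z\in D'$, let
\[
E(h,z)=\Big\lvert\frac{h(z)}{z\,h'(z)}\Big\rvert=\frac{(az+b)(cz+d)}{z}.
\]
Both factors in the numerator are comparable to $\lVert h\rVert$.
Hence, $\lVert h\rVert^2/K\leq E(h,z)\leq K\lVert h\rVert^2$, where $K$ depends only on $\rho$.
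Moreover,
\[
E(h,z)\geq ad+bc=\frac{ad+bc}{\lvert ad-bc\rvert}\geq\frac{\rho^2+1}{\rho^2-1}=:\kappa.
\]
By the chain rule, $E$ is multiplicative under composition.
Apply the upper bound to $h_L\cdots h_1$ and the lower bounds to each $h_t$.
\end{proof}

\begin{example}\label{exa-timer}
Let $A_1=\diag(1/4,4)$, $A_2=\mat{1}{\beta}{0}{1}$ and $A_3=A_1^{-1}$, and consider the signal $\ldots111\,2\,333\ldots$
The direction $0$ attracts in the past and repels in the future, and $A_2$ moves it by $\beta$.
We have
\[
A_3^\ell A_2^{}A_1^\ell=\mat{1}{16^\ell\beta}{0}{1}.
\]
If $\beta=0$, the future cancels the past forever, and Proposition~\ref{pro-growth} excludes dominance.
If $\beta=16^{-k}$, the cancellation lasts for $k$ steps.
A small offset thus stores an integer, which is read as the duration of a cancellation.\fin
\end{example}

\subsection{The main result}

A \emph{two-counter machine} is a finite program acting on two integers in $\NNb=\{0,1,\ldots\}$.
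An instruction increments a counter, decrements a counter that has just been found positive, branches according to whether a counter is zero, or halts.
By Minsky's theorem \cite[Chapter~14]{bib-Min}, there is a machine $\calM$ such that no algorithm decides, given $m\in\NNb$, whether $\calM$ halts from the counter values $(m,0)$.
We fix such a machine.

\begin{theorem}\label{thm-main}
There are an integer $N$ and rational $2\times2$ matrices $A_1,\ldots,A_{N-1},B_0,B_1$ with the following properties.
For $m\in\NNb$, let $\calS_m$ be the system \eqref{eq-system} under arbitrary switching, with
\[
A_N=B_0+16^{-m}B_1.
\]
\begin{itemize}
\item[(i)] All modes of $\calS_m$ belong to $\SL_2(\ZZb[1/10])$.
\item[(ii)] Every nonempty product of modes has one eigenvalue strictly outside and one strictly inside the unit circle.
\item[(iii)] If $\calM$ halts from $(m,0)$, the modes are uniformly hyperbolic and $\calS_m$ is path $1$-dominant.
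\item[(iv)] Otherwise, there is a bounded sequence of products whose lengths tend to infinity, and $\calS_m$ is not path $1$-dominant.
\end{itemize}
In particular, no algorithm decides, given $m$, whether $\calS_m$ is path $1$-dominant.\fin
\end{theorem}

\section{COMPUTING WITH M\"OBIUS MAPS}
\label{sec-computing}

In Example~\ref{exa-timer}, reading the integer destroys it.
In this section, we build a cancellation that reads one counter, modifies it, and preserves a second one.

\subsection{A normal form for the machine}

We first rewrite $\calM$ so that every step changes one counter by $\pm1$ and exchanges the two counters.

\begin{lemma}\label{lem-machine}
There is a finite set of control states $c$, including an initial state $c_0$ and a halting state $c_h\neq c_0$, with the following properties.
Each $c$ has a \emph{phase} $\phi(c)\in\{0,1,2,3\}$; let $r(c)=0$ in phases $0,1$ and $r(c)=1$ in phases $2,3$.
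Each $c\neq c_h$ has an increment $\Delta(c)=\pm1$ and two successors $c^0,c^+$ of phase $\phi(c)+1 \bmod 4$.
Starting from $\xi_0=(c_0,0,2m)$, the run defined by
\begin{equation}
\label{eq-step}
(c,j,k)\;\longmapsto\;(c',\,k+\Delta(c),\,j),
\end{equation}
where $c'=c^0$ if $k=r(c)$ and $c'=c^+$ otherwise, reaches $c_h$ if and only if $\calM$ halts from $(m,0)$.
Along this run, $j\geq0$ and $k=r(c)+2\ell$ for some $\ell\in\NNb$.\fin
\end{lemma}

\begin{proof}
Represent the counter values $(m_1,m_2)$ of $\calM$ by $(j,k)=(2m_2,2m_1)$ in phase $0$, and spend four steps on each instruction.
The first counter is modified in phases $0$ and $2$, and the second one in phases $1$ and $3$.
Use the increments $(+1,+1)$ for a counter that $\calM$ increments, $(-1,-1)$ for one that it decrements, and $(+1,-1)$ for one that it leaves unchanged.
The values stay nonnegative, and $k$ is even in phases $0,1$ and odd in phases $2,3$.
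The tests in phases $0$ and $1$ reveal whether $m_1=0$ and whether $m_2=0$.
A control state records the instruction, the phase and these outcomes, which determine the next instruction.
The halting instruction becomes $c_h$, of phase $0$.
\end{proof}

In what follows, a \emph{configuration} is a triple $\xi=(c,j,k)$ on one of these runs.
With $\eta=2^{-12}$, we encode its counters by
\begin{equation}
\label{eq-encoding}
\alpha=\eta\,(-4)^{-j},\qquad\beta=\eta\,(-4)^{-k}.
\end{equation}

\subsection{An exchange identity}

The two numbers \eqref{eq-encoding} are stored in the M\"obius map
\[
G_{\alpha,\beta}(y)=\beta-\frac{y}{1-\alpha y},
\]
whose matrix $\mat{-1-\alpha\beta}{\beta}{-\alpha}{1}$ has determinant $-1$.

\begin{lemma}[Exchange]\label{lem-exchange}
Let $\lambda,\mu>0$ with $\lambda+\mu=1$, and let $\beta\neq0$.
Set $(a_0,b_0)=(\mu,\lambda^2/\mu)$, $(a_1,b_1)=(\lambda,\lambda)$ and
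\[
R_i(z)=\frac{a_i\beta}{1+b_i\beta z},\quad i\in\{0,1\}.
\]
Then, with $\alpha'=-\lambda\beta/\mu$,
\begin{equation}
\label{eq-exchange}
G_{\alpha,\beta}\,R_1\,G_{\alpha',\alpha}=R_0.
\end{equation}
\vskip-10pt\fin
\end{lemma}

\begin{proof}
The matrix of $R_i$ is $\mat{0}{a_i\beta}{b_i\beta}{1}$.
Those of $G_{\alpha,\beta}R_1$ and $G_{\alpha',\alpha}$ are
\[
\begin{bmatrix}\lambda\beta^2&\beta(\mu-\lambda\alpha\beta)\\ \lambda\beta&1-\lambda\alpha\beta\end{bmatrix}
\;\text{and}\;
\begin{bmatrix}\lambda\alpha\beta/\mu-1&\alpha\\ \lambda\beta/\mu&1\end{bmatrix}.
\]
Their product is $\mat{0}{\mu\beta}{\lambda^2\beta/\mu}{1}$.
\end{proof}

Each $R_i$ is one level of a continued fraction.
If two numbers are related by $G_{\alpha,\beta}$, then \eqref{eq-exchange} says that their remainders are related by $G_{\alpha',\alpha}$, with their roles exchanged.
For $c\neq c_h$, we choose
\[
(\lambda,\mu)=\begin{cases}(1/5,\,4/5)&\text{if }\Delta(c)=+1,\\(4/5,\,1/5)&\text{if }\Delta(c)=-1.\end{cases}
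\]
Then $\alpha'=(-4)^{-\Delta(c)}\beta$, so that $(\alpha,\beta)\mapsto(\alpha',\alpha)$ is exactly the step \eqref{eq-step}.

\subsection{A finite graph of contractions}

The maps $R_i$ depend on the counter $k$, so there are infinitely many of them.
We now produce them from finitely many maps.
For $c\neq c_h$, let $a_i,b_i$ be as in Lemma~\ref{lem-exchange} and define
\[
\tau=\eta\,(-4)^{-r(c)},\qquad\Phi_{c,i}(z)=\frac{a_i\tau z}{1-b_i\tau z}.
\]
(The dependence of $\lambda,\mu,a_i,b_i,\tau$ on $c$ is left implicit.)
In a configuration with $k=r(c)+2\ell$, we have $\beta=16^{-\ell}\tau$, and substitution gives
\begin{equation}
\label{eq-substitution}
\Phi_{c,i}\Big(\frac{16^{-\ell}}{1+b_i\tau u}\Big)=R_i\big(16^\ell u-1\big).
\end{equation}

Let $\calG$ be the directed graph with vertices $\ttu(c,i)$ for all $c$, and $\ttv(c,i)$, $\ttw(c,i)$ for $c\neq c_h$, where $i\in\{0,1\}$.
Its edges $e$ are of two kinds, \emph{ticks} and \emph{turns}, and carry the following maps $f_e$:
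\begin{center}
\begin{tabular}{lll}
\toprule
kind & edge $e$ & $f_e(z)$\\
\midrule
tick & $\ttv(c,i)\to\ttw(c,i)$ & $z/16$\\
tick & $\ttw(c,i)\to\ttw(c,i)$ & $z/16$\\
tick & $\ttu(c,i)\to\ttu(c,i)$ & $z/16$\\
turn & $\ttv(c,i)\to\ttu(c^0,1-i)$ & $1/(1+b_i\tau z)$\\
turn & $\ttw(c,i)\to\ttu(c^+,1-i)$ & $1/(1+b_i\tau z)$\\
turn & $\ttu(c,i)\to\ttv(c,i)$ & $1+\Phi_{c,i}(z)$\\
\bottomrule
\end{tabular}
\end{center}
The only edge leaving $\ttu(c_h,i)$ is its tick.
From $\ttv(c,i)$, a sequence of $\ell$ ticks and a turn leads to $\ttu(c^0,1-i)$ if $\ell=0$, and to $\ttu(c^+,1-i)$ otherwise, in agreement with the test in \eqref{eq-step}.
The \emph{map of a path} $e_1\ldots e_L$ of $\calG$ is $f_{e_1}\cdots f_{e_L}$.

We will use the three intervals
\[
I=[-2,2],\quad T=[0.99,1.01],\quad J=[0.49,0.51].
\]
Since $0<a_i\leq4/5$, $0<b_i\leq16/5$ and $\lvert\tau\rvert\leq\eta$,
\begin{equation}
\label{eq-images}
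f_e(I)\subseteq\begin{cases}[-1/8,1/8]&\text{if $e$ is a tick},\\ T&\text{if $e$ is a turn}.\end{cases}
\end{equation}
Finally, to a configuration $\xi=(c,j,k)$ with $c\neq c_h$, we associate the map
\begin{equation}
\label{eq-g}
g_\xi=\Phi_{c,0}^{-1}\,G_{\alpha,\beta}\,\Phi_{c,1}^{}.
\end{equation}

\begin{proposition}\label{pro-simulation}
Let $\xi=(c,j,r(c)+2\ell)$ be followed by a configuration $\xi'$ with control state $c'\neq c_h$.
Let $F_i$ be the map of the path from $\ttv(c,i)$ made of $\ell$ ticks, a turn, $\ell$ ticks and a turn.
This path ends at $\ttv(c',1-i)$, and
\begin{equation}
\label{eq-simulation}
F_0^{-1}\,g_\xi^{}\,F_1^{}=g_{\xi'}^{-1}.
\end{equation}
\vskip-10pt\fin
\end{proposition}

\begin{proof}
Take $u=16^{-\ell}(1+\Phi_{c',1-i}(z))$ in \eqref{eq-substitution} to get $\Phi_{c,i}F_i=R_i\Phi_{c',1-i}$.
The left-hand side of \eqref{eq-simulation} is therefore $\Phi_{c',1}^{-1}R_0^{-1}G_{\alpha,\beta}R_1\Phi_{c',0}$.
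By \eqref{eq-exchange}, this equals $\Phi_{c',1}^{-1}G_{\alpha',\alpha}^{-1}\Phi_{c',0}=g_{\xi'}^{-1}$.
\end{proof}

\subsection{Detection of wrong paths}

Nothing in $\calG$ forces the four runs of ticks in Proposition~\ref{pro-simulation} to have the right length.
We show that any other choice ends the cancellation.
To prepare for arbitrary switching, we also allow paths that stop.

\begin{definition}\label{def-orbit}
An \emph{orbit} is a finite (possibly empty) or infinite path $e_1e_2\ldots$ of $\calG$, together with numbers $z_0,z_1,\ldots\in I$ such that $z_{t-1}=f_{e_t}(z_t)$.
If the path is finite, the last number is required to be in $J$.
The \emph{value} of the orbit is $z_0$.\fin
\end{definition}

Removing initial edges from an orbit leaves an orbit.

\begin{lemma}\label{lem-average}
Let $z,z'$ be the values of two orbits, and let $\ell\in\NNb$.
Suppose that
\[
\omega\,\theta\,16^\ell z+(1-\omega)\,\theta'\,16^\ell z'\in T
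\]
for some $\omega\in[1/5,4/5]$ and $\theta,\theta'\in T$.
Then both orbits begin with exactly $\ell$ ticks followed by a turn.\fin
\end{lemma}

\begin{proof}
An orbit made of infinitely many ticks has value $0$.
An orbit that stops after $L$ ticks has its value in $16^{-L}J$.
One that turns after $L$ ticks has its value in $16^{-L}T$, by \eqref{eq-images}.
Thus $16^\ell z\in T$ if the first orbit has the announced form, and $16^\ell z\in[0,0.51]\cup[7.84,\infty)$ otherwise.
The same holds for $z'$.

If one of $16^\ell z$, $16^\ell z'$ is at least $7.84$, the sum is at least $0.99\cdot7.84/5>1.5$.
Hence, both are at most $1.01$.
If one of them is at most $0.51$, the sum is at most $1.01\,(4\cdot1.01+0.51)/5<0.92$.
So both belong to $T$.
\end{proof}

\begin{proposition}\label{pro-detection}
Suppose that two orbits, starting at $\ttv(c_0,0)$ and $\ttv(c_0,1)$, have values $v_0$ and $v_1$ with $v_0=g_{\xi_0}(v_1)$.
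Then $\calM$ does not halt from $(m,0)$, and both orbits are infinite.\fin
\end{proposition}

\begin{proof}
Let $\xi=(c,j,r(c)+2\ell)$ be a configuration with $c\neq c_h$, and let $\xi'$, with control state $c'$, be the next one.
Assume that we have orbits from $\ttv(c,0)$ and $\ttv(c,1)$ whose values satisfy $v_0=g_\xi(v_1)$.
We show that $c'\neq c_h$, and that removing $2\ell+2$ edges from each orbit gives the same situation for $\xi'$.
The proposition then follows by induction.

[First run of ticks]
The relation $\Phi_{c,0}(v_0)=G_{\alpha,\beta}(\Phi_{c,1}(v_1))$ reads
\[
\frac{\mu\tau v_0}{1-b_0\tau v_0}+\frac{\lambda\tau v_1}{1-\lambda(1+\alpha)\tau v_1}=\beta.
\]
Both denominators differ from $1$ by less than $7\eta$.
Dividing by $\beta=16^{-\ell}\tau$, we get $\mu\theta\,16^\ell v_0+\lambda\theta'16^\ell v_1=1$ with $\theta,\theta'\in T$.
By Lemma~\ref{lem-average}, the orbit from $\ttv(c,i)$ begins with $\ell$ ticks and a turn.
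What remains of it is an orbit from $\ttu(c',1-i)$, whose value $u_i$ satisfies $v_i=16^{-\ell}/(1+b_i\tau u_i)$.

[Second run of ticks]
Let $y_i=16^\ell u_i-1$.
By \eqref{eq-substitution}, $R_0(y_0)=G_{\alpha,\beta}(R_1(y_1))$.
M\"obius maps are injective, so \eqref{eq-exchange} gives
\begin{equation}
\label{eq-remainders}
y_1=G_{\alpha',\alpha}(y_0)=\alpha-\theta''y_0,\quad\theta''=\frac1{1-\alpha'y_0}.
\end{equation}
Here $\lvert\alpha'\rvert\leq4\eta\,16^{-\ell}$ and $\lvert y_0\rvert\leq3\cdot16^\ell$.
Thus $\lvert\alpha'y_0\rvert\leq12\eta<0.003$ and $\theta''\in T$.
We can rewrite \eqref{eq-remainders} as
\[
\tfrac12\theta''16^\ell u_0+\tfrac12 16^\ell u_1=\tfrac12(1+\theta''+\alpha)\in T.
\]
By Lemma~\ref{lem-average} again, both orbits continue with $\ell$ ticks and a turn.
No turn leaves $\ttu(c_h,\cdot)$, so $c'\neq c_h$.

[Next configuration]
We are left with orbits from $\ttv(c',1-i)$, whose values $v'_{1-i}$ satisfy $u_i=16^{-\ell}(1+\Phi_{c',1-i}(v'_{1-i}))$.
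In other words, $y_i=\Phi_{c',1-i}(v'_{1-i})$.
Then \eqref{eq-remainders} is the relation $v'_0=g_{\xi'}(v'_1)$.
\end{proof}

\section{THE SWITCHING SYSTEM}
\label{sec-system}

\subsection{Constrained switching}

We follow the pattern of Example~\ref{exa-timer}, with the two diagonal modes replaced by two copies of $\calG$.
Let $\ttAut_m$ have two states $q^-$ and $q^+$ for each vertex $q$ of $\calG$.
Its transitions, each with its own label, carry the following maps:
\begin{itemize}
\item for each edge $e$ from $q_1$ to $q_2$, a transition $q_2^-\to q_1^-$ with map $f_e$, and a transition $q_1^+\to q_2^+$ with map $f_e^{-1}$;
\item one transition $\ttv(c_0,1)^-\to\ttv(c_0,0)^+$, the \emph{bridge}, with map $g=g_{\xi_0}$.
\end{itemize}
Only $g$ depends on $m$.
For a path $\pi$ of $\ttAut_m$, let $h_\pi$ be the composition of its maps, the first transition acting first.
If $\pi$ stays in one copy, then $h_\pi$ or $h_\pi^{-1}$ is the map of a path of $\calG$.
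Otherwise, $\pi$ crosses the bridge once, and
\begin{equation}
\label{eq-bridge}
h_\pi=F_0^{-1}\,g\,F_1^{},
\end{equation}
where $F_i$ is the map of a (possibly empty) path of $\calG$ from $\ttv(c_0,i)$.
Every pair of such paths occurs.

\begin{proposition}\label{pro-constrained}
(a)~For every $m$ and every nonempty path $\pi$, we have $h_\pi(J)\cap J=\emptyset$.

(b)~If $\calM$ halts from $(m,0)$, the maps $h_\pi$ grow exponentially.

(c)~Otherwise, there are paths $\pi_t$ with $\lvert\pi_t\rvert\to\infty$ and $\sup_t\lVert h_{\pi_t}\rVert<\infty$.\fin
\end{proposition}

\begin{proof}
[(a)]
For a path in one copy, this follows from \eqref{eq-images}.
In the case \eqref{eq-bridge}, suppose that $z$ and $h_\pi(z)$ are in $J$.
Then $v_1=F_1(z)$ and $v_0=F_0(h_\pi(z))$ are values of finite orbits, and $v_0=g(v_1)$.
This contradicts Proposition~\ref{pro-detection}.

[(b)]
We claim that there is $L_0$ such that
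\begin{equation}
\label{eq-separation}
F_0(I)\cap gF_1(I)=\emptyset
\end{equation}
for all pairs of paths of length $L_0$ from $\ttv(c_0,0)$ and $\ttv(c_0,1)$.
These compact intersections decrease when the paths are extended.
If the claim fails, K\"onig's lemma gives two infinite paths along which the intersections are all nonempty, and hence have a common point $v_0$.
Then $v_0$ and $g^{-1}(v_0)$ are values of infinite orbits, contrary to Proposition~\ref{pro-detection}.

Paths in one copy grow exponentially, by \eqref{eq-images} and Lemma~\ref{lem-contraction} with $D=I$.
So do the paths \eqref{eq-bridge} for which one side is shorter than $L_0$, since their maps differ from the previous ones by a factor from a finite set.
For the remaining paths, write
\[
h_\pi=(f_{e'_s}^{-1}\cdots f_{e'_1}^{-1})\;h\;(f_{e_1}\cdots f_{e_L}),
\]
where $h$ accounts for the bridge and $L_0$ transitions on each side.
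There are finitely many such $h$, and $h(I)\cap I=\emptyset$ by \eqref{eq-separation}.
The involution $\iota(z)=4/z$ exchanges $\nint I$ and $\PPb\setminus I$.
Hence, each of the finitely many maps $f_e$, $\iota h$ and $\iota f_e^{-1}\iota$ sends $I$ into $\nint I$.
Since $\iota h_\pi$ is a product of $\lvert\pi\rvert-2L_0$ of these maps, Lemma~\ref{lem-contraction} applies again.

[(c)]
Let $\xi_0,\xi_1,\ldots$ be the infinite run.
Apply \eqref{eq-simulation} and its inverse alternately.
After $2t$ steps, this expresses $g_{\xi_{2t}}$ in the form \eqref{eq-bridge}, with two paths of length at least $4t$.
The matrices of the maps $G_{\alpha,\beta}$ have determinant $-1$ and bounded entries, and there are finitely many maps $\Phi_{c,i}$.
By \eqref{eq-g}, the norms $\lVert g_{\xi_{2t}}\rVert$ are bounded.
\end{proof}

\begin{remark}
The values of the infinite orbits from $\ttv(c_0,i)$ form a compact set $X_i$, independent of $m$.
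These are the two sets mentioned in the introduction.
The proof of (b) uses only that $X_0\cap g(X_1)=\emptyset$.
Together with (c) and Proposition~\ref{pro-detection}, it shows that $X_0$ and $g(X_1)$ are disjoint if and only if $\calM$ halts from $(m,0)$.\fin
\end{remark}

\subsection{Arbitrary switching}

To remove the constraint, we give each state its own coordinates.
Two transitions that do not follow each other will then send almost every direction into $J$.
Proposition~\ref{pro-constrained}(a) allows for a ping-pong argument, as in Klein's combination theorem.

We first arrange the determinants.
Define
\begin{align*}
\chi(\ttu(c,i))&=(-1)^{\phi(c)},\\
\chi(\ttv(c,i))=\chi(\ttw(c,i))&=(-1)^{\phi(c)}a_i\tau,
\end{align*}
and $\chi(q^-)=\chi(q)$, $\chi(q^+)=-\chi(q)$.
Represent the ticks, the turns to a vertex $\ttu$, the turns to a vertex $\ttv$, and $\Phi_{c,i}$ by the respective matrices
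\[
\mat{1}{0}{0}{16},\;\;\mat{0}{1}{b_i\tau}{1},\;\;\mat{(a_i-b_i)\tau}{1}{-b_i\tau}{1},\;\;\mat{a_i\tau}{0}{-b_i\tau}{1}.
\]
Their determinants are $16$, $-b_i\tau$, $a_i\tau$ and $a_i\tau$.
By \eqref{eq-g}, the matrix of $g$ has determinant $-a_1/a_0$.
Note that $a_ib_i=\lambda^2$, and that $\phi(c^0)$ and $\phi(c^+)$ differ from $\phi(c)$ in parity.
It follows that, for every transition from $q_1$ to $q_2$ in $\ttAut_m$, with matrix $M$,
\begin{equation}
\label{eq-square}
\chi(q_2)\det(M)/\chi(q_1)\ \text{ is the square of a rational.}
\end{equation}

Number the states $q$ of $\ttAut_m$ by distinct integers $\nu_q$, and let
\[
C_q(z)=\nu_q-\frac{\varepsilon_q}{z-1/2},\qquad\varepsilon_q=10^{-4}\chi(q).
\]
Its matrix $\mat{\nu_q}{\;-\nu_q/2-\varepsilon_q}{1}{-1/2}$ has determinant $\varepsilon_q$.
If $z\in\PPb\setminus J$, then $\lvert C_q(z)-\nu_q\rvert\leq0.01$.
If $\lvert y-\nu_q\rvert\geq0.99$, then $\lvert C_q^{-1}(y)-1/2\rvert<0.001$.
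Hence, with $J'=[0.499,0.501]$,
\begin{equation}
\label{eq-mismatch}
C_{q'}^{-1}C_q^{}(\PPb\setminus J)\subseteq J'\quad\text{whenever }q\neq q'.
\end{equation}

The system $\calS_m$ has one mode for each transition of $\ttAut_m$.
For a transition from $q_1$ to $q_2$ with matrix $M$, the mode is $C_{q_2}^{}MC_{q_1}^{-1}$, divided by the positive square root of its determinant.
The bridge gives the last mode $A_N$.

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm-main}:}
[(i)]
All the matrices above have entries in $\ZZb[1/10]$, and their determinants are units of this ring.
By \eqref{eq-square}, the square roots are rational, so they are units too.
For $\xi_0$, we have $\alpha=\eta$ and $\beta=16^{-m}\eta$.
The matrix of $G_{\alpha,\beta}$ is affine in $\beta$ and has constant determinant, so $A_N$ has the announced form.

[(iii)]
A word $w$ is an arbitrary sequence of transitions.
Cut it into maximal paths $\pi_1,\ldots,\pi_s$ of $\ttAut_m$.
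The changes of coordinates cancel inside each path, so the map of $A_w$ is
\[
C_{q'}^{}\,h_{\pi_s}Z_{s-1}h_{\pi_{s-1}}\cdots Z_1h_{\pi_1}\,C_q^{-1},
\]
where $q,q'$ are the first and last states and each $Z_t$ is one of the finitely many maps in \eqref{eq-mismatch}.
Let $Z_s$ be any of these maps.
Then $\lVert A_w\rVert$ is within a constant factor of the norm of
\begin{equation}
\label{eq-blocks}
(Z_sh_{\pi_s})\cdots(Z_1h_{\pi_1}).
\end{equation}
By Proposition~\ref{pro-constrained}(a) and \eqref{eq-mismatch}, each $Z_th_{\pi_t}$ sends $J$ into $J'$.
Apply Lemma~\ref{lem-contraction} with $D=J$ and $D'=J'$.
By Proposition~\ref{pro-constrained}(b), the $t$-th factor in \eqref{eq-contraction} is at least $\max\{\kappa,\kappa_0^{\lvert\pi_t\rvert}/K_0\}$, for constants $\kappa_0>1$ and $K_0>0$.
There is $\kappa_1>1$ such that $\max\{\kappa,\kappa_0^L/K_0\}\geq\kappa_1^L$ for all $L\geq1$.
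Since $\sum_t\lvert\pi_t\rvert=\lvert w\rvert$, the products $A_w$ grow exponentially.
Proposition~\ref{pro-growth}(b) gives path $1$-dominance.

[(iv)]
The paths of Proposition~\ref{pro-constrained}(c) give bounded products of unbounded length.
Since $s_1(A_w)/s_2(A_w)=\lVert A_w\rVert^2$, Proposition~\ref{pro-growth}(a) excludes path $1$-dominance.

[(ii)]
If $w$ is a closed path of $\ttAut_m$, it stays in one copy.
The map of $A_w$ or of $A_w^{-1}$ is then conjugate to a map that sends $I$ into $\nint I$.
Otherwise, permute $w$ cyclically so that its last state differs from its first state.
The map of $A_w$ is then conjugate to a map \eqref{eq-blocks}, which sends $J$ into $J'$ for every $m$.
In both cases, the powers of $A_w$ grow exponentially by Lemma~\ref{lem-contraction}.
So $A_w$ has spectral radius larger than one, and its determinant is one.
\hfill$\blacksquare$

\section{CONSEQUENCES}
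\label{sec-consequences}

The planar case settles all the others.

\begin{corollary}\label{cor-all}
Let $n\geq2$ and $1\leq p\leq n-1$.
Path $p$-dominance under arbitrary switching is undecidable for $N$ invertible rational $n\times n$ modes, with $N$ as in Theorem~\ref{thm-main}.
This holds even if every nonempty product is known to have $p$ eigenvalues strictly outside and $n-p$ strictly inside the unit circle.\fin
\end{corollary}

\begin{proof}
Replace each mode $A_\sigma$ of $\calS_m$ by $\diag(2\,\mathrm{Id}_{p-1},\,A_\sigma,\,\tfrac12\mathrm{Id}_{n-p-1})$.
The eigenvalue property follows from (ii).
If $\calM$ halts, Proposition~\ref{pro-growth}(b) gives matrices $P_q$ for $\calS_m$ with rates $1$, and $\diag(-\mathrm{Id}_{p-1},P_q,\mathrm{Id}_{n-p-1})$ satisfies \eqref{eq-LMI} for the new modes.
If not, take the bounded products $A_w$ of (iv).
For $\lvert w\rvert$ large, the ratio $s_p/s_{p+1}$ of the new product equals $\lVert A_w\rVert^2$, and Proposition~\ref{pro-growth}(a) excludes dominance.
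\end{proof}

We now return to the search over automatons.

\begin{corollary}\label{cor-size}
There is no computable function $b:\NNb\to\NNb$ such that every path $1$-dominant system $\calS_m$ has a certificate \eqref{eq-LMI} with at most $b(m)$ cones.
Moreover, no algorithm halts on exactly those $m$ for which $\calS_m$ is not path $1$-dominant.\fin
\end{corollary}

\begin{proof}
There are finitely many automatons on $\Sigma$ with a given number of states.
Path-completeness for $\Sigma^\ZZb$ means that every finite word labels a path, which is decidable.
For a given automaton, the existence of the matrices and rates in Definition~\ref{def-dominant} is a first-order sentence over the reals, hence decidable \cite{bib-Tar}.
A computable bound would therefore decide dominance.
So would an algorithm for non-dominance, run in parallel with the search over all automatons.
\end{proof}

Theorem~\ref{thm-main} uses many modes.
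In the constrained setting of \cite{bib-BFJ}, the smallest nontrivial case is already undecidable.
Consider the scalar recurrence
\begin{equation}
\label{eq-scalar}
y(t+1)=a(t)\,y(t)-y(t-1),\quad a(t)\in\{0,\,1/10\},
\end{equation}
that is, the planar system with the two modes
\[
E_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad E_2=\begin{bmatrix}1/10&-1\\1&0\end{bmatrix}.
\]
For a finite set $W$ of nonempty words on $\{1,2\}$, let $\calL(W)$ be the language of all bi-infinite concatenations of words of $W$.
It is generated by a strongly connected automaton, with one loop for each word.

\begin{corollary}\label{cor-two}
No algorithm decides, given $W$, whether the system with modes $E_1,E_2$ and language $\calL(W)$ is path $1$-dominant.\fin
\end{corollary}

\begin{proof}
We first check that the semigroup $\Gamma$ generated by $E_1,E_2$ is $\SL_2(\ZZb[1/10])$.
Let $U(z)=\mat{1}{z}{0}{1}$.
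The matrix $E_1$ has order $4$, we have $E_2E_1^3=U(1/10)$, and $E_1U(1)$ has order $6$.
So $\Gamma$ is a group.
It contains $U(-10)^\top=E_1^{}U(10)E_1^{-1}$, and thus
\[
U(1/10)\,U(-10)^\top U(1/10)\,E_1=\diag(1/10,\,10).
\]
Conjugating by this matrix and by $E_1$, we find $U(z)$ and $U(z)^\top$ in $\Gamma$ for all $z\in\ZZb[1/10]$.
These generate $\SL_2(\ZZb[1/10])$, because the ring is Euclidean.

Given $m$, we can therefore find, by enumeration, a word $w_\sigma$ whose product is the mode $A_\sigma$ of $\calS_m$.
Let $W=\{w_1,\ldots,w_N\}$.
If $\calM$ does not halt, (iv) and Proposition~\ref{pro-growth}(a) exclude dominance.

If $\calM$ halts, take a certificate for $\calS_m$ with rates $1$.
Replace each transition $(q_1,\sigma,q_2)$ by a path labeled $w_\sigma=i_1\ldots i_L$.
The new automaton is path-complete for $\calL(W)$.
Along this path, set $\tilde P_L=P_{q_2}$ and $\tilde P_{t-1}=E_{i_t}^\top\tilde P_tE_{i_t}^{}+\varepsilon\,\mathrm{Id}$ for $t=L,\ldots,2$.
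For small $\varepsilon>0$, these matrices have the inertia of $P_{q_2}$, and $E_{i_1}^\top\tilde P_1E_{i_1}^{}\prec P_{q_1}$ by continuity.
So \eqref{eq-LMI} holds on every transition.
\end{proof}

The recurrence \eqref{eq-scalar} is the equation $Hy=0$ for the Schr\"odinger operator on $\ell^2(\ZZb)$ defined by
\[
(Hy)(t)=a(t)\,y(t)-y(t+1)-y(t-1).
\]

\begin{corollary}\label{cor-spectrum}
Let the potential $a(\cdot)$, with values in $\{0,1/10\}$, be obtained by concatenating words drawn independently and uniformly from a finite set $W$.
No algorithm decides, given $W$, whether $0$ is almost surely in the spectrum of $H$.\fin
\end{corollary}

\begin{proof}
We use Johnson's theorem \cite{bib-Joh}, in its form for a single bounded potential \cite{bib-Zha}: $H$ is invertible if and only if the products of consecutive matrices $\mat{a(t)}{-1}{1}{0}$ grow exponentially.
Take $W$ as in the previous proof.
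Almost surely, every finite concatenation of its words occurs in $a(\cdot)$.
Conversely, every finite segment of $a(\cdot)$ is such a concatenation, up to a prefix and a suffix of bounded length.
By (iii) and (iv), $H$ is almost surely invertible if $\calM$ halts, and almost surely not invertible otherwise.
\end{proof}

\section{CONCLUSIONS}
\label{sec-conclusions}

We have shown that path-complete $p$-dominance is undecidable for all $n\geq2$ and $1\leq p\leq n-1$.
The LMIs of \cite{bib-BFJ} therefore achieve what is possible in general: they confirm dominance when it holds, and no procedure can always refute it when it fails.
The obstacle does not come from the use of quadratic cones.
The argument of Corollary~\ref{cor-size} applies to any sound and complete hierarchy of decidable tests, whether it uses automatons, polyhedra or algebraic liftings.

Undecidability was known for the boundedness of matrix products \cite{bib-BloTsi}, \cite{bib-BloCan} and for the existence of a common (not strictly) invariant cone \cite{bib-Pro}, in higher dimension.
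It was also known for intersections of planar self-affine sets \cite{bib-Dub}, which correspond to $3\times3$ matrices.

The closest work is that of Quartz, Shevchenko, De~Sterck and Liu \cite{bib-Quartz} on $2\times2$ mortality.
They also simulate a two-counter machine, read a counter with a loop, and give each state its own coordinates.
Their question is whether a finite product maps one rational line exactly onto another, and a wrong step is recorded by a prime in a denominator.
Dominance requires a uniform estimate on all products.
A wrong step must then be visible in the real position of a direction, which is what Lemma~\ref{lem-exchange} and Proposition~\ref{pro-detection} provide.
The exchange identity was suggested by the folded continued fractions of \cite{bib-Sha}.
It has the shape of a step of Raney's transducer \cite{bib-Ran}, but with infinitely many states $G_{\alpha,\beta}$ in a bounded set.

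Two limitations should be noted.
The result concerns exact decision, and it does not rule out tests that are allowed to be inconclusive near the boundary of the dominant set.
Also, the number $N$ in Theorem~\ref{thm-main} is proportional to the size of a universal counter machine, and we have not tried to reduce it.
Under arbitrary switching, pairs in $\SL_2(\RRb)$ are completely understood \cite{bib-ABY}.
Our argument leaves open the smallest number of planar modes for which dominance is undecidable.

\begin{thebibliography}{99}

\bibitem{bib-ForSep}
F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~6, pp.~2340--2351, 2019.

\bibitem{bib-BFJ}
G.~O. Berger, F.~Forni, and R.~M. Jungers, ``Path-complete $p$-dominant switching linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, arXiv:1808.09757.

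\bibitem{bib-BJ19}
G.~O. Berger and R.~M. Jungers, ``A converse Lyapunov theorem for $p$-dominant switched linear systems,'' in \emph{Proc. European Control Conf.}, 2019, pp.~1263--1268.

\bibitem{bib-BJ21}
G.~O. Berger and R.~M. Jungers, ``$p$-dominant switched linear systems,'' \emph{Automatica}, vol.~132, 109801, 2021.

\bibitem{bib-ABY}
A.~Avila, J.~Bochi, and J.-C. Yoccoz, ``Uniformly hyperbolic finite-valued $\mathrm{SL}(2,\mathbb{R})$-cocycles,'' \emph{Comment. Math. Helv.}, vol.~85, pp.~813--884, 2010.

\bibitem{bib-BocGou}
J.~Bochi and N.~Gourmelon, ``Some characterizations of domination,'' \emph{Math. Z.}, vol.~263, pp.~221--231, 2009.

\bibitem{bib-KasPot}
F.~Kassel and R.~Potrie, ``Eigenvalue gaps for hyperbolic groups and semigroups,'' \emph{J. Mod. Dyn.}, vol.~18, pp.~161--208, 2022.

\bibitem{bib-BloTsi}
V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol.~41, pp.~135--140, 2000.

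\bibitem{bib-BloCan}
V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, pp.~231--245, 2003.

\bibitem{bib-Quartz}
T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, and J.~Liu, ``Mortality is undecidable for $2\times2$ integer matrices,'' arXiv:2611.06562, 2026.

\bibitem{bib-Woj}
M.~Wojtkowski, ``Invariant families of cones and Lyapunov exponents,'' \emph{Ergodic Theory Dynam. Systems}, vol.~5, pp.~145--161, 1985.

\bibitem{bib-Bir}
G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, pp.~219--227, 1957.

\bibitem{bib-Min}
M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{bib-Tar}
A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{bib-Joh}
R.~A. Johnson, ``Exponential dichotomy, rotation number, and linear differential operators with bounded coefficients,'' \emph{J. Differential Equations}, vol.~61, pp.~54--78, 1986.

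\bibitem{bib-Zha}
Z.~Zhang, ``Uniform hyperbolicity and its relation with spectral analysis of 1D discrete Schr\"odinger operators,'' \emph{J. Spectr. Theory}, vol.~10, pp.~1471--1517, 2020.

\bibitem{bib-Pro}
V.~Yu. Protasov, ``When do several linear operators share an invariant cone?'' \emph{Linear Algebra Appl.}, vol.~433, pp.~781--789, 2010.

\bibitem{bib-Dub}
S.~Dube, ``Undecidable problems in fractal geometry,'' \emph{Complex Systems}, vol.~7, pp.~423--444, 1993.

\bibitem{bib-Sha}
J.~Shallit, ``Simple continued fractions for some irrational numbers,'' \emph{J. Number Theory}, vol.~11, pp.~209--217, 1979.

\bibitem{bib-Ran}
G.~N. Raney, ``On continued fractions and finite automata,'' \emph{Math. Ann.}, vol.~206, pp.~265--283, 1973.

\end{thebibliography}

\end{document}
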